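# Learning Reward Machines from a Number of Policy Observations Independent of the MDP Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward machine describes a history-dependent reward by a finite automaton. Shehab, Aspeel and Ozay showed that a machine with at most $n$ nodes is determined, up to policy equivalence, by its maximum entropy optimal policy on all label prefixes of length at most $|\mathcal S|n^2$, where $\mathcal S$ is the state set of the Markov Decision Process (MDP). The number of such prefixes can be exponential in $|\mathcal S|$, and no better bound on their length can prevent this. In this work, we make the number of observations independent of $|\mathcal S|$. We first select a random set of state–prefix pairs without consulting the policy. Then, we prove that, with high probability, the policy on this set determines the machine exactly up to policy equivalence, and we give an algorithm that converges geometrically to a minimal such machine. For $k$ atomic propositions and a fixed discount factor, the set has $n^{(1+o(1))(k-1)n}$ elements. The rewards may be arbitrary real numbers, and the MDP may be countably infinite. Finally, we prove that this exponent is optimal, even among adaptive learners.

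## 1 Introduction

Reward machines (RMs) specify tasks with several stages (Toro Icarte et al., 2018). An automaton reads the atomic propositions attached to the visited states and pays rewards according to its current node. Inferring the automaton from an agent's behavior is a form of inverse reinforcement learning (IRL) in which the agent's memory is unknown too.

Earlier work differs in what the learner sees. When rewards are visible, the task is close to learning or testing an automaton whose inputs are restricted by the environment (Xu et al., 2020). Bounds on the length of distinguishing words in such settings are given by Larrauri and Bloem (2022) and Corazza et al. (2026). Shehab et al. (2025) consider a learner who sees only the agent's action distribution at each state and label prefix. Their Theorem 1 states that all prefixes of length at most $|\mathcal S|n^2$ suffice. They note the exponential size of this data and leave the selection of fewer prefixes to future work. Shehab et al. (2026) obtain the same depth for an unknown labeling function and propose an active selection rule, which they evaluate empirically. In IRL without memory, the rewards compatible with a fully known policy have been characterized (Cao et al., 2021; Shehab et al., 2024), and statistical rates are available (Belomestny et al., 2025; Schlaginhaufen and Kamgarpour, 2026). When relevant future states are missing from the data, the reward parameters may be only partially identified (Sasaki et al., 2021).

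We know of no earlier result that identifies a reward machine exactly from a number of policy observations independent of the MDP size. There are two obstacles. First, the policy at one state depends nonlinearly on the reward through all later states, most of which will not be observed. Second, the competing rewards form an unbounded continuum. We overcome the first by showing that two inequivalent policies differ on a fixed fraction of the rollouts from suitably chosen prefixes. We overcome the second through the convexity of the soft value function, which lets one sample exclude competitors at every distance from the true reward. Theorem 1 gives the resulting guarantee, and Theorem 2 gives a matching lower bound.

Several tools are borrowed. The linear relation between rewards and log-policies goes back to Hotz and Miller (1993), and its estimation by simulation to Hotz et al. (1994). Kearns et al. (2002) used sampled rollouts to avoid a dependence on the number of states in planning. We also use barycentric spanners (Awerbuch and Kleinberg, 2008), bracketing (van der Vaart and Wellner, 1996), and the partition and combination-lock arguments of Moore (1956).

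**Notation:** For a real function $h$, $\|h\|$ is its supremum norm and $\|h\|_Y$ is the supremum of $|h|$ over $Y$. If $h$ also takes an action as an argument, the supremum includes all actions. The integral of $h$ under a distribution $\nu$ is $\nu(h)$. Logarithms are natural.

## 2 Preliminaries and Problem Statement

### 2.1 Markov Decision Processes and Reward Machines

A labeled MDP model $\mathcal M_L=(\mathcal S,\mathcal A,\mathcal P,\mu_0,\gamma,L,\mathrm{AP})$ has a finite or countably infinite state set, a finite action set, a transition kernel, an initial distribution, a discount factor $\gamma\in[0,1)$, and a labeling $L:\mathcal S\to\mathrm{AP}$.

A reward machine $\mathcal R=(\mathcal U,u_I,\mathrm{AP},\delta_{\mathbf u},\delta_{\mathbf r})$ has a finite set of nodes, an initial node, a transition function $\delta_{\mathbf u}:\mathcal U\times\mathrm{AP}\to\mathcal U$, and an output function $\delta_{\mathbf r}:\mathcal U\times\mathrm{AP}\to\mathbb R$. Dropping $\delta_{\mathbf r}$ leaves the *model* $\mathcal G$ of the machine. We write $\delta_{\mathcal G}(\sigma)$ for the node reached from $u_I$ by the word $\sigma$.

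Throughout, $n\ge2$ is the known bound on the number of nodes (called $u_{\max}$ by Shehab et al.), and
$$k=|\mathrm{AP}|\ge 2,\qquad d=nk,\qquad H=1/(1-\gamma).$$
Nodes that no word reaches can be deleted. Let $\mathbb G$ contain one copy, up to renaming, of each model with at most $n$ nodes, all reachable. Such a model with $j$ nodes has $(j-1)!$ distinct numberings in which $u_I$ comes first. Hence
$$K:=|\mathbb G|\le\sum_{j=1}^n\frac{j^{jk}}{(j-1)!}\le \frac{n^2\,n^{nk}}{n!}\le n^2e^n\,n^{(k-1)n}.\tag{1}$$

### 2.2 Prefix Tree Policy

Let $X$ be the set of pairs $(s_t,L(s_0)\cdots L(s_t))$, where $\mu_0(s_0)>0$ and each step $s_i\to s_{i+1}$ is possible under some action. The *depth* of $(s,\sigma)$ is $|\sigma|$. Action $a$ moves $(s,\sigma)$ to $(s',\sigma L(s'))$ with probability $\mathcal P(s'|s,a)$. We write $(P\Phi)(x,a)$ for the expectation of a function $\Phi$ after this move, and put $Z=X\times\mathcal A$. A function on $X$ or $Z$ *factors through* $\mathcal G$ if it depends on $\sigma$ only through $\delta_{\mathcal G}(\sigma)$.

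The agent maximizes discounted reward plus $\lambda>0$ times discounted entropy. For a bounded $f:Z\to\mathbb R$, the soft Bellman equations
$$Q_f=f+\gamma PV_f,\qquad V_f(x)=\log\sum_a e^{Q_f(x,a)}\tag{2}$$
have a unique bounded solution, because they define a $\gamma$-contraction. Put $\Lambda(f)=Q_f-V_f$. The optimal policy for $\mathcal R$, called its *prefix tree policy*, is given by (Ziebart, 2010)
$$\log\pi_{\mathcal R}=\Lambda(f_{\mathcal R}),\qquad f_{\mathcal R}((s,\sigma),a)=\frac1\lambda\sum_{s'}\mathcal P(s'|s,a)\,\delta_{\mathbf r}(\delta_{\mathcal G}(\sigma),L(s')).$$
The functions $f_{\mathcal R}$, $V_{f_{\mathcal R}}$ and $\pi_{\mathcal R}$ factor through $\mathcal G$, so this is the policy induced by the product of the MDP with the machine.

**Definition 1** (Shehab et al., 2025)**.** Machines $\mathcal R$ and $\mathcal R'$ are **policy-equivalent** if $\pi_{\mathcal R}=\pi_{\mathcal R'}$ on $X$. A machine is **minimal** if no policy-equivalent machine has fewer nodes.

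As a running example, take a corridor of $N$ layers, each with two states labeled $0$ and $1$. The agent starts in the first layer and moves to a uniformly random state of the next one, whatever it does. The last layer leads to a *decision state* $s^*$. There, action $c\in\{0,1\}$ leads to an absorbing state $t_c$ labeled $c$. Every prefix tree policy is uniform away from $s^*$. Any sufficient depth therefore exceeds $N$, and there are more than $2^N$ pairs up to that depth, although $|\mathcal S|=2N+3$.

### 2.3 Problem Statement

An *observation* at $x\in X$ reveals the distribution $\pi^{\rm true}(\cdot|x)$, where $\pi^{\rm true}$ is the policy of an unknown machine $\mathcal R^{\rm true}$ with at most $n$ nodes. Given $\mathcal M_L$, $\lambda$ and $n$, we ask:

- **(P1)** How many observations are needed to determine $\mathcal R^{\rm true}$ up to policy equivalence? Can this number be bounded independently of $|\mathcal S|$?
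- **(P2)** How can a minimal policy-equivalent machine be computed from these observations?

## 3 Methodology

### 3.1 Choosing the Observations

**Removing shaping:** Fix an action $a^\circ$. For $z=(x,a)$, write $z^\circ=(x,a^\circ)$. Start at $(x_0,a_0)=z$, play $a^\circ$ from then on, and stop at an independent time $\tau$ with $\mathbb P(\tau=j)=(1-\gamma)\gamma^j$ for $j\ge0$. Let $\nu_z$ be the law of $(x_\tau,a_\tau)$. Define the linear operator
$$\Psi f(z)=H\big(\nu_z(f)-\nu_{z^\circ}(f)\big),\tag{3}$$
which has norm at most $2H$. The next lemma restates the known fact that the policy determines the reward up to potential shaping (Ng et al., 1999; Cao et al., 2021).

**Lemma 1.** *On bounded functions, $\Psi\circ\Psi=\Psi$, $\Lambda\circ\Psi=\Lambda$ and $\Psi\circ\Lambda=\Psi$. In particular, $\mathcal R$ and $\mathcal R'$ are policy-equivalent if and only if $\Psi f_{\mathcal R}=\Psi f_{\mathcal R'}$.*

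*Proof.* For bounded $\Phi:X\to\mathbb R$, put $\nabla\Phi=\gamma P\Phi-\Phi$. Telescoping gives $H\nu_{(x,a)}(\nabla\Phi)=-\Phi(x)$, so $\Psi(f+\nabla\Phi)=\Psi f$. Substitution in (2) gives $V_{f+\nabla\Phi}=V_f-\Phi$, so $\Lambda(f+\nabla\Phi)=\Lambda(f)$. Finally, $\Lambda(f)=f+\nabla V_f$, and $\Psi f=f+\nabla\Phi$ for $\Phi(x)=H\nu_{(x,a^\circ)}(f)$. ∎

Let $W_{\mathcal G}=\{\Psi f_{\mathcal R}:\mathcal R\text{ has model }\mathcal G\}$. This is a linear space of dimension at most $d$, and its elements factor through $\mathcal G$.

**Anchors:** The following is the barycentric spanner construction of Awerbuch and Kleinberg (2008).

**Lemma 2.** *Let $W$ be a $b$-dimensional space of bounded functions on a set $Y$. There are points $y_1,\dots,y_b\in Y$, called anchors, such that $w\mapsto(w(y_i))_i$ is a bijection from $W$ to $\mathbb R^b$ and $\|w\|\le2\sum_i|w(y_i)|$ for all $w\in W$.*

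*Proof.* Take a basis $(w_j)$. The supremum of $|\det(w_j(y_i))|$ over all choices of points is finite and positive. Choose points attaining at least half of it. By Cramer's rule, the functions $\ell_i\in W$ with $\ell_i(y_j)=\mathbf 1(i=j)$ satisfy $\|\ell_i\|\le2$. Now write $w=\sum_iw(y_i)\ell_i$. ∎

**Short prefixes:** If $\mathcal S$ is infinite, let $X_0=X$. Otherwise, for all $\mathcal G,\mathcal G'\in\mathbb G$ and each triple $(s,\delta_{\mathcal G}(\sigma),\delta_{\mathcal G'}(\sigma))$ attained at depth at most $(2n-1)|\mathcal S|$, put one such pair $(s,\sigma)$ in $X_0$. Breadth-first search finds these pairs.

**Lemma 3.** *If $h_1$ and $h_2$ each factor through some model in $\mathbb G$, then $\|h_1\|=\|h_1\|_{X_0}$ and $\|h_1-h_2\|\le2n\|h_1-h_2\|_{X_0}$.*

*Proof.* See Appendix A.1. ∎

This is a version with norms of Moore's partition argument; see also Larrauri and Bloem (2022, Theorem 1). We use it only to keep the observed prefixes short.

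**Small MDPs:** Suppose $\mathcal S$ is finite. For each $s$, apply Lemma 2 on the pairs $(s,\sigma)\in X_0$ to the span of the functions $\mathbf 1(\delta_{\mathcal G}(\sigma)=u)$, where $\mathcal G\in\mathbb G$ and $u$ is a node of $\mathcal G$. Let $T_0$ be the union of the resulting anchors. Then $|T_0|\le nK|\mathcal S|$.

**Large MDPs:** Apply Lemma 2 on $X_0\times\mathcal A$ to each $W_{\mathcal G}$, obtaining a set $Z_{\mathcal G}$ of at most $d$ anchors. Apply it also to $\sum_{\mathcal G}W_{\mathcal G}$, obtaining anchors $z_1,\dots,z_D$ with $D\le dK$. If $D=0$, all machines are policy-equivalent by Lemmas 1 and 3, so we assume $D\ge1$. By Lemma 3,
$$\|w\|\le2d\,\max_{z\in Z_{\mathcal G}}|w(z)|\quad\text{for } w\in W_{\mathcal G},\tag{4}$$
$$\|v\|\le4n\sum_{i=1}^D|v(z_i)|\quad\text{for } v\in W_{\mathcal G}+W_{\mathcal G'}.\tag{5}$$
In particular, each assignment of values on $Z_{\mathcal G}$ extends to exactly one element of $W_{\mathcal G}$. Define the distribution
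$$\rho=\frac1{2D}\sum_{i=1}^D(\nu_{z_i}+\nu_{z_i^\circ}).$$

### 3.2 Algorithm

Fix a failure probability $\alpha\in(0,1/2)$. Put $\kappa=1/(8ndKH)$ and
$$m_1=\Big\lceil\frac{8H}{\kappa}\log\frac{3K^2(34H/\kappa)^{2d+1}}{\alpha}\Big\rceil,\qquad m_2=\Big\lceil2048\,d^2H^4\log\frac{12d\,(272dH^2)^{d+1}}{\alpha}\Big\rceil.$$
Let $m=m_1+2dKm_2$. We call the MDP *small* if $|\mathcal S|<H\log(3m/\alpha)$.

**Algorithm 1: Selecting the Observations**

1. If the MDP is small, return $T=T_0$.
2. Draw $m_1$ independent points from $\rho$.
3. For each $\mathcal G\in\mathbb G$ and $z\in Z_{\mathcal G}$, draw $m_2$ independent points from each of $\nu_z$ and $\nu_{z^\circ}$.
4. Return the set $T$ of all $x\in X$ such that some $(x,a)$ was drawn.

For $z\in Z_{\mathcal G}$, define $\widehat\Psi h(z)$ by (3), with the empirical distributions of step 3 in place of $\nu_z$ and $\nu_{z^\circ}$. It depends only on the values of $h$ on $T\times\mathcal A$.

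**Algorithm 2: Learning a Minimal Reward Machine from the Policy on $T$**

1. If the MDP is small, go through $\mathbb G$ by increasing number of nodes. For each $\mathcal G$, consider the linear system
$$f_{\mathcal R}+\nabla\Phi=\log\pi^{\rm true}\quad\text{on }T_0\times\mathcal A.\tag{6}$$
Its unknowns are the output function of a machine $\mathcal R$ with model $\mathcal G$ and a function $\Phi$ that factors through $\mathcal G$. Take the first solution, return $\mathcal R_j=\mathcal R$ for all $j$, and stop.
2. For each $\mathcal G$, set $w_0^{\mathcal G}=0$ and define $w^{\mathcal G}_{j+1}\in W_{\mathcal G}$ by
$$w^{\mathcal G}_{j+1}(z)=w^{\mathcal G}_j(z)+\widehat\Psi\big(\log\pi^{\rm true}-\Lambda(w^{\mathcal G}_j)\big)(z),\qquad z\in Z_{\mathcal G}.\tag{7}$$
3. Say that $\mathcal G$ *passes* round $j$ if $\|\Lambda(w_j^{\mathcal G})-\log\pi^{\rm true}\|_T\le(3/4)^j$. If some model passes, take one with the fewest nodes, and output a machine $\mathcal R_j$ with this model and $\Psi f_{\mathcal R_j}=w_j^{\mathcal G}$.

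Update (7) estimates only the current error, so its sampling error shrinks with that error. A similar device appears in variance-reduced value iteration (Sidford et al., 2018). Each round solves one soft Bellman equation per model.

**Remark 1.** Algorithm 2 tests a model together with its rewards. Shehab et al. (2025) first fix a smallest model through which the policy factors, and then fit rewards to it. That model need not carry a suitable output function.

To see this, take two initial states labeled $0$ and $1$, each with the dynamics of the decision state $s^*$. Let the machine remember the last label and pay $1$ when label $1$ follows label $0$. Its policy is non-uniform only at the initial state labeled $0$, so it factors through the one-node model. However, every one-node machine treats the two initial states alike. The reward step of their theorem should therefore be read with the *dense* output functions of their Remark 1, which may also depend on $(s,a,s')$. Theorem 1 below needs no such enlargement.

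### 3.3 Proof of Correctness

The first result handles small MDPs. It does not use optimality.

**Proposition 1.** *Let $\mathcal S$ be finite. If $h_1$ and $h_2$ each factor through some model in $\mathbb G$, then $\|h_1-h_2\|\le4n^2K\|h_1-h_2\|_{T_0}$.*

*Proof.* For a fixed state and action, $h_1-h_2$ lies in the span used to define $T_0$, which has dimension at most $nK$. Lemma 2 gives $\|h_1-h_2\|_{X_0}\le2nK\|h_1-h_2\|_{T_0}$. Now apply Lemma 3. ∎

For large MDPs we study the *secants*
$$g_{f,v,t}=\frac{\Lambda(f+tv)-\Lambda(f)}{t},\qquad \|v\|=1,\quad t>0.$$
The next result says that one sample detects all the relevant secants at a given $f$.

**Proposition 2.** *Fix a bounded $f$. With probability at least $1-\alpha/3$, the following holds for $m_1$ independent points drawn from $\rho$. For all $\mathcal G,\mathcal G'\in\mathbb G$, all $v\in W_{\mathcal G}+W_{\mathcal G'}$ with $\|v\|=1$, and all $t>0$, one of the points $z$ satisfies $|g_{f,v,t}(z)|\ge\kappa/4$.*

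*Proof.* See Appendix A.2. ∎

Write $w^*=\Psi f_{\mathcal R^{\rm true}}$, so that $\Lambda(w^*)=\log\pi^{\rm true}$. On a correct model, the iteration converges to $w^*$.

**Proposition 3.** *Fix $\mathcal G\in\mathbb G$ with $w^*\in W_{\mathcal G}$. With probability at least $1-\alpha/3$, the iterates (7) satisfy $\|w^{\mathcal G}_j-w^*\|\le2^{-j}\|w^*\|$ for all $j$.*

*Proof.* See Appendix A.3. ∎

These propositions give our main result.

**Theorem 1.** *Let $\mathcal M_L$ be a labeled MDP model with finitely or countably many states. Algorithm 1 returns a set $T\subseteq X$ with*
$$|T|=O\big(K\,d^4H^4\log(dH/\alpha)\big),\qquad\text{where } K\le n^2e^n\,n^{(k-1)n}$$
*and the implied constant is absolute. For every $\mathcal R^{\rm true}$ with at most $n$ nodes, the following statements hold together with probability at least $1-\alpha$.*

*(a) Every pair in $T$ has depth at most $2n|\mathcal S|$.*

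*(b) Every machine $\mathcal R$ with at most $n$ nodes satisfies*
$$\|\log\pi_{\mathcal R}-\log\pi^{\rm true}\|\le C\,\|\log\pi_{\mathcal R}-\log\pi^{\rm true}\|_T,\qquad C=64ndKH^2.$$
*In particular, if $\pi_{\mathcal R}=\pi^{\rm true}$ on $T$, then $\mathcal R$ is policy-equivalent to $\mathcal R^{\rm true}$.*

*(c) For all large $j$, the output $\mathcal R_j$ of Algorithm 2 has the model of a minimal machine policy-equivalent to $\mathcal R^{\rm true}$. Their output functions differ by at most $c\,(3/4)^j$, where $c$ does not depend on $j$.*

*Proof.* By (1), $\log K=O(d\log d)$. Both $m$ and $nKH\log(3m/\alpha)$ therefore satisfy the size bound.

Suppose the MDP is small. Then (a) holds by construction, and (b) follows from Proposition 1. If $(\mathcal R,\Phi)$ solves (6), Proposition 1 extends that equation to all of $Z$. Applying $\Psi$ gives $\Psi f_{\mathcal R}=w^*$, so $\mathcal R$ is policy-equivalent to $\mathcal R^{\rm true}$. Conversely, every policy-equivalent $\mathcal R$ solves (6) with $\Phi=V_{f_{\mathcal R}}$. This proves (c) with $c=0$.

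Suppose the MDP is not small. Each part will exclude an event of probability at most $\alpha/3$.

For (a), we may assume $\mathcal S$ is finite. Each of the at most $m$ draws extends a pair of depth at most $(2n-1)|\mathcal S|$ by $\tau$ steps. We have $\mathbb P(\tau>|\mathcal S|)\le e^{-|\mathcal S|/H}\le\alpha/(3m)$, and a union bound applies.

For (b), apply Proposition 2 with $f=w^*$. Let $t=\|\Psi f_{\mathcal R}-w^*\|$. If $t=0$, the policies are equal. Otherwise put $v=(\Psi f_{\mathcal R}-w^*)/t$. Lemma 1 gives
$$\log\pi_{\mathcal R}-\log\pi^{\rm true}=t\,g_{w^*,v,t}.$$
The map $\Lambda$ is $2H$-Lipschitz by Lemma 4 in the appendix, so this function has norm at most $2Ht$. Its norm on $T$ is at least $\kappa t/4$. The ratio is at most $8H/\kappa=C$.

For (c), let $\mathcal G^*$ be the model of a minimal policy-equivalent machine. Then $w^*\in W_{\mathcal G^*}$. By Proposition 3 and the Lipschitz bound, $\mathcal G^*$ passes all sufficiently late rounds. If any $\mathcal G$ passes round $j$, then (b) and $\Psi\circ\Lambda=\Psi$ give
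$$\|w^{\mathcal G}_j-w^*\|\le2HC\,(3/4)^j.\tag{8}$$
The spaces $W_{\mathcal G}$ are closed and finite in number. Hence, for large $j$, only models with $w^*\in W_{\mathcal G}$ pass. The selected model thus carries a policy-equivalent machine and has no more nodes than $\mathcal G^*$. Finally, the linear map $\delta_{\mathbf r}\mapsto\Psi f_{\mathcal R}$ onto $W_{\mathcal G}$ has a bounded right inverse. Applying it to $w^*-w_j^{\mathcal G}$ and using (8) gives the required correction of the output function. ∎

Since $2n\le n^2$, the set $T$ lies within the data required by Theorem 1 of Shehab et al. (2025). The bound on its size does not involve $\mathcal S$, $\mathcal A$, $\lambda$ or the magnitude of the rewards.

The probability in Theorem 1 refers to one true machine at a time. There are also fixed sets that serve many true machines at once.

**Corollary 1.** *Fix $\mathcal M_L$, and consider machines with at most $n$ nodes.*

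*(a) There is a finite set $T\subseteq X$ such that any two machines whose policies agree on $T$ are policy-equivalent. Thus a finite sufficient depth exists even when $\mathcal S$ is infinite.*

*(b) For each $B>0$, there is a set of size $O\big(Kd^4H^2\log(dH(1+B/\lambda))\big)$ that has this property whenever one of the two machines has its rewards in $[-B,B]$.*

*Proof.* See Appendix A.4. ∎

## 4 A Matching Lower Bound

We now let the learner randomize and choose each observation in light of the previous ones. For every true machine with at most $n$ nodes, it must return a policy-equivalent machine with probability at least $1/2$.

**Theorem 2.** *Let $n\ge3$, $k\ge2$, $1\le q\le n-2$ and $M=q^{(k-1)(n-q-1)}$. Let $\gamma$ and $\lambda$ be arbitrary.*

*(a) There is a labeled MDP model with two actions and at most $kn^2$ states on which every learner needs at least $M/2-1$ observations in the worst case, even if all rewards lie in $\{0,1\}$.*

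*(b) Suppose dense output functions are allowed. For every $N\ge2kn^2$, there is a labeled MDP model with $N$ states on which every learner needs at least $NM/4-1$ observations in the worst case.*

*Proof.* See Appendix A.5. ∎

Taking $q=\lceil n/\log n\rceil$ gives $\log M=(1-o(1))(k-1)n\log n$. In the other direction, Theorem 1(b) allows the learner to return any machine with at most $n$ nodes that fits the observations on $T$. This answers (P1). For fixed $\gamma$, the optimal number of observations, in the worst case over all MDPs, is
$$n^{(1+o(1))(k-1)n}\qquad\text{as }n\to\infty,\text{ uniformly in }k\ge2.$$

**Remark 2.** With dense output functions and $|\mathcal S|\ge2kn^2$, Proposition 1 and Theorem 2(b) show that the optimal number is $|\mathcal S|\cdot n^{(1+o(1))(k-1)n}$. Independence of $|\mathcal S|$ therefore relies on the rewards being attached to labels. It cannot follow from comparing action distributions for equality alone.

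## 5 Limitations and future work

Like the theorem it improves, Theorem 1 assumes exact action distributions. Part (b) controls the effect of errors on $T$, but we give no bound on the number of demonstrations, which may rarely visit $T$. The choice of $T$ also uses the transition probabilities. We have not determined whether the dependence on $H$, or on $B$ in Corollary 1, is necessary.

Our results concern the amount of information, and we report no experiments. The factor $d^4H^4$ is not optimized, and $T_0$ is the smaller set unless the MDP is very large. Algorithm 2 enumerates all $K$ models, and on large MDPs it reaches the exact reward values only in the limit. Combining the selection of observations with a SAT search is a natural next step.

## 6 Conclusion

A reward machine can be identified from a number of observations of its optimal policy that is independent of the size of the environment. The observations can be chosen in advance, and a geometrically convergent iteration recovers a minimal policy-equivalent machine from them. For a fixed discount factor, $n^{(1+o(1))(k-1)n}$ observations are necessary and sufficient.

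## Appendix A: Proofs

### A.1 Proof of Lemma 3

We may assume that $\mathcal S$ is finite and, after fixing an action, that the functions are defined on $X$. Let $h_1$ and $h_2$ factor through $\mathcal G$ and $\mathcal G'$, with node sets $\mathcal U$ and $\mathcal U'$. By removing cycles, every attainable pair $(s,\delta_{\mathcal G}(\sigma))$ is attained at depth at most $n|\mathcal S|$. This proves the first claim.

Let $\Gamma_l$ be the graph on the disjoint union of $\mathcal S\times\mathcal U$ and $\mathcal S\times\mathcal U'$ that joins $(s,\delta_{\mathcal G}(\sigma))$ to $(s,\delta_{\mathcal G'}(\sigma))$ for each $(s,\sigma)\in X$ of depth at most $l$. Edges never change the MDP state, so $\Gamma_l$ has at least $|\mathcal S|$ components, each with at most $2n$ vertices. The graph $\Gamma_0$ has at most $2n|\mathcal S|$ components, and $\Gamma_1$ has fewer. Hence $\Gamma_l$ and $\Gamma_{l+1}$ have the same components for some $1\le l\le(2n-1)|\mathcal S|$.

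If $s'$ is a possible successor of $s$, then reading $L(s')$ in both models maps the edges of $\Gamma_j$ at $s$ to edges of $\Gamma_{j+1}$ at $s'$. Every new edge of $\Gamma_{l+2}$ is the image of an edge of $\Gamma_{l+1}$, whose ends are connected in $\Gamma_l$. The ends of the new edge are therefore connected in $\Gamma_{l+1}$. By induction, the components never change after step $l$.

Thus the ends of the edge of any $x\in X$ are joined in $\Gamma_l$ by a path with fewer than $2n$ edges. Give each vertex of this path the corresponding value of $h_1$ or $h_2$. Every edge of $\Gamma_l$ is represented in $X_0$, so adjacent values differ by at most $\|h_1-h_2\|_{X_0}$. The triangle inequality proves the second claim. ∎

### A.2 Proof of Proposition 2

We begin with two standard properties of the soft Bellman equations.

**Lemma 4.** *The maps $f\mapsto Q_f(z)$ and $f\mapsto V_f(x)$ are convex and $H$-Lipschitz. Hence $\Lambda$ is $2H$-Lipschitz, and every secant has norm at most $2H$.*

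*Proof.* The log-sum-exp function is convex and nondecreasing in each argument. Each step of value iteration from $V=0$ is therefore convex in $f$, and so is the limit. Log-sum-exp is also $1$-Lipschitz, so
$$\|V_f-V_{f'}\|\le\|Q_f-Q_{f'}\|\le\|f-f'\|+\gamma\|V_f-V_{f'}\|.$$
This gives the Lipschitz bounds. ∎

Given a distribution $\nu$ on $Z$, an *$\varepsilon$-bracket* is a pair of functions $-2H\le g^-\le g^+\le2H$ with $\nu(g^+-g^-)\le\varepsilon$. It *contains* $g$ if $g^-\le g\le g^+$ everywhere. The next lemma covers the secants at all scales $t$ by a number of brackets independent of $f$ and $Z$.

**Lemma 5.** *Fix a bounded $f$, a distribution $\nu$ on $Z$, a space $W$ of bounded functions with $\dim W\le b$, and $\varepsilon\in(0,1]$. The secants $g_{f,v,t}$ with $v\in W$, $\|v\|=1$ and $t>0$ are covered by at most $(17H/\varepsilon)^{b+1}$ $\varepsilon$-brackets.*

*Proof.* By the usual volume argument, the unit sphere of $W$ has an $\varepsilon/(8H)$-net with at most $(1+16H/\varepsilon)^b$ points. Fix a net point $v$, and write $g_{f,v,t}=\xi_t-\zeta_t$, where
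$$\xi_t=\frac{Q_{f+tv}-Q_f}{t},\qquad\zeta_t=\frac{V_{f+tv}-V_f}{t}.$$
By Lemma 4, both functions are bounded by $H$ in absolute value and are pointwise nondecreasing in $t$. Thus $\psi(t)=\nu(\xi_t+\zeta_t)$ is nondecreasing, with values in $[-2H,2H]$.

Partition $[-2H,2H]$ into at most $9H/\varepsilon$ intervals of length at most $\varepsilon/2$. Let $I$ be a nonempty preimage of one of them under $\psi$. Let $\xi^-,\xi^+$ and $\zeta^-,\zeta^+$ be the pointwise infima and suprema over $t\in I$. Monotone convergence gives
$$\nu(\xi^+-\xi^-+\zeta^+-\zeta^-)=\sup_I\psi-\inf_I\psi\le\varepsilon/2.$$
If $\|v'-v\|\le\varepsilon/(8H)$, then $\|g_{f,v',t}-g_{f,v,t}\|\le\varepsilon/4$ by Lemma 4. For such $v'$ and all $t\in I$,
$$\xi^--\zeta^+-\varepsilon/4\le g_{f,v',t}\le\xi^+-\zeta^-+\varepsilon/4.$$
Clipping these two bounds to $[-2H,2H]$ gives an $\varepsilon$-bracket. There is one bracket for each choice of $v$ and $I$. ∎

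*Proof of Proposition 2.* Let $g=g_{f,v,t}$ be as in the statement. Lemma 1 gives $\Psi g=\Psi v=v$. By (5) and (3),
$$1=\|v\|\le4n\sum_i|\Psi g(z_i)|\le4nH\sum_i\big(\nu_{z_i}(|g|)+\nu_{z_i^\circ}(|g|)\big)=8nHD\,\rho(|g|).$$
Since $D\le dK$, we obtain
$$\rho(|g|)\ge\kappa.\tag{9}$$

Apply Lemma 5 with $\nu=\rho$ and $\varepsilon=\kappa/2$ to each space $W_{\mathcal G}+W_{\mathcal G'}$. This gives at most $K^2(34H/\kappa)^{2d+1}$ brackets, and we may assume that each contains one of our secants $g$. For such a bracket, let
$$E=\{z:g^-(z)\ge\kappa/4\ \text{ or }\ g^+(z)\le-\kappa/4\}.$$
Outside $E$ we have $|g|\le\kappa/4+(g^+-g^-)$. Hence (9) gives $\kappa\le\kappa/4+\kappa/2+2H\rho(E)$, so $\rho(E)\ge\kappa/(8H)$.

The sample misses $E$ with probability at most $e^{-m_1\kappa/(8H)}$. By the choice of $m_1$, it meets the set $E$ of every bracket with probability at least $1-\alpha/3$. On $E$, every function in the bracket has absolute value at least $\kappa/4$. ∎

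### A.3 Proof of Proposition 3

Put $\varepsilon=1/(16dH)$. Let $\nu$ be one of the at most $2d$ distributions $\nu_z,\nu_{z^\circ}$ with $z\in Z_{\mathcal G}$, and let $\hat\nu$ be its empirical version. Lemma 5 covers the secants $g_{w^*,v,t}$ with $v\in W_{\mathcal G}$ by at most $(272dH^2)^{d+1}$ $\varepsilon$-brackets for $\nu$.

By Hoeffding's inequality, each of the events $\hat\nu(g^+)>\nu(g^+)+\varepsilon$ and $\hat\nu(g^-)<\nu(g^-)-\varepsilon$ has probability at most $e^{-m_2\varepsilon^2/(8H^2)}$. By the choice of $m_2$, with probability at least $1-\alpha/3$ none of these events occurs, for any $\nu$ and any bracket. Every such secant $g$ then satisfies $|\hat\nu(g)-\nu(g)|\le2\varepsilon$, and so
$$|\Psi g(z)-\widehat\Psi g(z)|\le4H\varepsilon=\frac1{4d}\qquad\text{for all }z\in Z_{\mathcal G}.\tag{10}$$

Let $t=\|w^{\mathcal G}_j-w^*\|$. If $t=0$, the iteration stays at $w^*$. Otherwise put $v=(w^{\mathcal G}_j-w^*)/t$ and $g=g_{w^*,v,t}$. Then $\Lambda(w^{\mathcal G}_j)-\log\pi^{\rm true}=tg$ and $\Psi g=v$. Update (7) becomes
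$$(w^{\mathcal G}_{j+1}-w^*)(z)=t\big(\Psi g(z)-\widehat\Psi g(z)\big),\qquad z\in Z_{\mathcal G}.$$
Although $g$ depends on the sample, (10) applies because it holds for all these secants simultaneously. By (4), $\|w^{\mathcal G}_{j+1}-w^*\|\le t/2$. ∎

### A.4 Proof of Corollary 1

By Lemma 1, the log-policies of inequivalent machines $\mathcal R,\mathcal R'$ with models $\mathcal G,\mathcal G'$ differ by a nonzero multiple of a secant $g_{f_{\mathcal R},v,t}$ with $v\in W_{\mathcal G}+W_{\mathcal G'}$. It suffices to find a subset of $Z$ on which no such secant vanishes identically, and to project it to $X$.

(a) Since $Z$ is countable, some finite $Y\subseteq Z$ has $\rho(Z\setminus Y)<\kappa/(2H)$. A secant vanishing on $Y$ would have $\rho(|g|)<\kappa$, contradicting (9).

(b) Log-sum-exp has bounded derivatives of every positive order, so it acts smoothly on bounded functions. Since (2) is a contraction in $V$, the implicit function theorem shows that $V_f$ and $Q_f$ are smooth in $f$. Let $\pi=e^{\Lambda(f)}$. Differentiating (2) in directions $h$ and $v$ gives
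$$\partial_h\partial_vQ=\gamma P\,\partial_h\partial_vV,\qquad\partial_h\partial_vV=\mathbb E_{a\sim\pi}[\partial_h\partial_vQ]+\mathrm{Cov}_{a\sim\pi}(\partial_hQ,\partial_vQ).$$
By Lemma 4, the covariance is at most $H^2\|h\|\|v\|$ in absolute value. Both second derivatives therefore have norm at most $H^3\|h\|\|v\|$. It follows that
$$g_{f,v,t}=\int_0^1\partial_v\Lambda(f+\theta tv)\,d\theta$$
is $2H^3$-Lipschitz in $f$.

Round the rewards in $[-B,B]$ to a grid, with error at most $\eta=\lambda\kappa/(16H^3)$. The rounded machines give at most $N_B=K(1+B/\eta)^d$ functions $f$, and rounding changes each secant by at most $\kappa/8$. Use Proposition 2 with $\alpha=1/(3N_B)$. By a union bound, some sample satisfies its conclusion for all the rounded functions. Every secant at a machine with rewards in $[-B,B]$ then has absolute value at least $\kappa/8$ somewhere on this sample. The corresponding $m_1$ has the stated order. ∎

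### A.5 Proof of Theorem 2

We replace the corridor of the running example by a combination lock whose password lists most of the machine's transition table. Put $p=n-q-1$ and $\mathrm{AP}=\{0,\dots,k-1\}$.

**The MDP.** There is one block for each $(i,c)\in\{0,\dots,p-1\}\times\{1,\dots,k-1\}$, and the blocks are visited in a fixed order. Block $(i,c)$ begins with a path of $i$ states labeled $0$, followed by one state labeled $c$. The process then jumps uniformly to one of the block's states $y_0,\dots,y_{q-1}$. For $j\ge1$, state $y_j$ is labeled $0$ and leads to $y_{j-1}$. State $y_0$ is labeled $1$ and leads to the next block. The block thus emits one of the words $0^i\,c\,0^j\,1$ with $0\le j<q$.

The process starts at the first state of the first block. In the last block, $y_0$ is the decision state $s^*$, with absorbing successors $t_0$ and $t_1$. The two actions have identical effects everywhere else. There are at most $p(k-1)(p+q)+2\le kn^2$ states.

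**The machines.** For each map $\theta$ from blocks to $\{0,\dots,q-1\}$, define $\mathcal R_\theta$ on the $n$ nodes $u_0,\dots,u_{p-1},u'_0,\dots,u'_{q-1},\bot$. The initial node is $u_0$, and the transitions are
$$u_i\xrightarrow{0}u_{i+1}\ \ (i<p-1),\qquad u_i\xrightarrow{c}u'_{\theta(i,c)}\ \ (c\ge1),\qquad u'_j\xrightarrow{0}u'_{j-1}\ \ (j\ge1),\qquad u'_0\xrightarrow{1}u_0.$$
All other transitions lead to $\bot$. The only nonzero reward is $\delta_{\mathbf r}(u_0,1)=1$. There are $M$ such machines.

From $u_0$, the word $0^ic\,0^j1$ leads back to $u_0$ if $j=\theta(i,c)$, and to $\bot$ otherwise. Hence exactly one prefix $\sigma_\theta$ reaches $s^*$ in node $u_0$, and all other prefixes reach it in $\bot$. Different maps $\theta$ give different words $\sigma_\theta$.

Away from $s^*$ the actions have identical effects, so the policy is uniform. At $s^*$ in node $\bot$, no further reward is available, and the policy is again uniform. At $(s^*,\sigma_\theta)$, action $1$ earns discounted reward at least $1$, while action $0$ earns nothing. Their future entropy terms are equal. So $\pi_{\mathcal R_\theta}$ is non-uniform at exactly one pair, and this pair determines $\theta$.

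**Counting.** Consider a deterministic learner that makes at most $r$ observations, and run it with all answers uniform. For all but at most $r$ maps $\theta$, its run on $\mathcal R_\theta$ is this same run. The machines are pairwise inequivalent, so the output of this run is correct for at most one of them. For a uniformly random $\theta$, the success probability is therefore at most $(r+1)/M$. Averaging over the learner's random choices gives the same bound for randomized learners. This proves (a).

For (b), replace $s^*$ by enough copies to bring the number of states to $N$, and split each transition into $s^*$ equally among them. There are at least $N/2$ copies. For each $\theta$ and each copy, use the dense output function that pays $1$ only for moving from that copy to $t_1$ in node $u_0$. This gives at least $NM/2$ policies, each non-uniform at its own single pair. The same count proves (b). ∎
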